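# Orientations covering symmetric semi-monotone functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a graph can be oriented so as to cover a symmetric semi-monotone function $R$, that is, to meet node to area requirements that are the same in both directions. We show that this is possible if and only if the graph covers $2R$. Moreover, every graph has one well-balanced orientation that covers all such functions at once. This strengthens the strong orientation theorem of Nash-Williams. When the two directions are governed by different monotone functions $f$ and $g$, the problem is NP-complete, and we give a partition condition that solves it when $f-g$ is also monotone. This extends Frank's theorem on $(k,l)$-edge-connected orientations, $l\leqslant k$, from one root to any family of areas.

*Keywords:* Orientation; Node to area connectivity; Semi-monotone functions; Odd-vertex pairing

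## 1. Introduction

Graphs are finite and may have parallel edges. Loops are deleted whenever an operation creates them. Nash-Williams [13] proved that a graph has a $k$-arc-connected orientation if and only if it is $2k$-edge-connected. This theorem has two classical extensions. By his strong orientation theorem [13], every graph $G$ has a *well-balanced* orientation $D$, meaning that $\lambda_D(u,v)\geqslant\lfloor\lambda_G(u,v)/2\rfloor$ for all vertices $u\neq v$. Here $\lambda(A,B)$ is the maximum number of edge- or arc-disjoint paths from $A$ to $B$. Frank [3] characterized the graphs that can be oriented to cover a non-negative crossing supermodular function. This includes the case of $k$ paths from a root to each vertex and $l\leqslant k$ paths back. Many natural strengthenings of the strong theorem are false, see [2]. In particular, half of the connectivity between arbitrary pairs of vertex sets cannot always be kept. Bounds for that problem were given by Fukunaga [5].

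We consider requirements between vertices and vertex sets. Grappe and Szigeti [6] call $R:2^V\to\mathbb Z_+$ *semi-monotone* if it vanishes on $\emptyset$ and $V$ and, for every other set $X$, the inequality $R(X')\geqslant R(X)$ holds for all non-empty subsets $X'$ of $X$ or for all non-empty subsets $X'$ of $V-X$. It is *symmetric* if $R(X)=R(V-X)$ for all $X$. Let $d_G(X)$ be the number of edges of $G=(V,E)$ between $X$ and $V-X$. Let $\varrho_D(X)$ and $\delta_D(X)$ be the numbers of arcs of $D$ entering and leaving $X$. We say that $G$ *covers* $R$ if $d_G\geqslant R$, and that $D$ *covers* $R$ if $\varrho_D\geqslant R$.

Covering a symmetric semi-monotone function by adding edges is studied in [6,9,10]. To our knowledge, the corresponding orientation question has not been asked: *which graphs have an orientation covering $R$?* Neither classical theorem answers it. These functions need not be crossing supermodular, and a well-balanced orientation of a graph covering $2R$ need not cover $R$.

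We treat a more general problem. Following Ishii [9], call $f:2^V\to\mathbb Z_+$ *monotone* if $f(\emptyset)=f(V)=0$ and $f(X')\geqslant f(X)$ whenever $\emptyset\neq X'\subseteq X$. Given monotone functions $f$ and $g$, we look for an orientation $D$ of $G$ that *covers* $(f,g)$, that is

$$\varrho_D(X)\geqslant f(X)\quad\text{and}\quad\delta_D(X)\geqslant g(X)\qquad\text{for all }X\subseteq V.\tag{1}$$

Symmetric semi-monotone functions correspond to $f=g$, see Claim 2. In terms of paths, we are given a family $\mathscr W$ of non-empty subsets of $V$, the *areas*, and two functions $r,r':\mathscr W\to\mathbb Z_+$. We want

$$\lambda_D(W,v)\geqslant r(W)\quad\text{and}\quad\lambda_D(v,W)\geqslant r'(W)\qquad\text{for all }W\in\mathscr W,\ v\notin W,\tag{2}$$

see Claim 3. Some relation between the two directions is needed, as we show in Section 2.

**Theorem 1.** *It is NP-complete to decide, given $G$, $\mathscr W$, $r$ and $r'$, whether $G$ has an orientation satisfying (2).*

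We therefore consider *compatible* pairs $(f,g)$, those for which both $g$ and $f-g$ are monotone. They include the symmetric case $r'=r$, the one-way case $r'=0$, and the case $r\equiv k$, $r'\equiv l$ with $l\leqslant k$. In all three cases the areas are arbitrary.

A *subpartition* is a family $\mathscr P$ of disjoint non-empty subsets of $V$. Let $e_G(\mathscr P)$ be the number of edges that join some $X\in\mathscr P$ to $V-X$, each edge being counted once. Our first main result, Theorem 11, states that a compatible pair is covered by an orientation of $G$ if and only if

$$e_G(\mathscr P)\geqslant\sum_{X\in\mathscr P}f(X)+g(\cup\mathscr P)\qquad\text{for every subpartition }\mathscr P.\tag{3}$$

For a single one-vertex area this is Frank's $(k,l)$ theorem. For a symmetric semi-monotone $R$ the condition says that $G$ covers $2R$, see Corollary 14. The value $1$, which makes augmentation NP-complete [6], causes no difficulty here.

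Our second main result, Theorem 18, shows that in the symmetric case the orientation need not depend on the requirements. Every graph $G$ has a well-balanced orientation $D$ such that

$$\lambda(D/W)=\lfloor\lambda(G/W)/2\rfloor\qquad\text{for all }\emptyset\neq W\subsetneq V.\tag{4}$$

Here $/W$ identifies the vertices of $W$, and $\lambda$ denotes global arc- or edge-connectivity.

To prove Theorem 11 we study the tight sets of a fractional orientation. They may cross, so we rely on the subtree theorem of Bárász, Becker and Frank [1] and on a counting inequality, Lemma 8. Theorem 18 comes from a new odd-vertex pairing theorem, Theorem 17. Its proof uses contraction, edge deletion and splitting off, as do the proofs by Mader [12] and Frank [4] of the pairing theorem of Nash-Williams. The new step is Lemma 16, which removes the requirements of all vertices of even degree. The idea of superposing pairings is taken from Király and Szigeti [11].

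## 2. Monotone and semi-monotone functions

This section relates the formulations above. Claim 2 and (3.1) are essentially contained in [6,9].

**Claim 2.** *A function $R$ is symmetric semi-monotone if and only if $R(X)=\max\{f(X),f(V-X)\}$ for some monotone $f$. In this case an orientation covers $R$ if and only if it covers $(f,f)$.*

**Proof.** Given $R$, let $f(\emptyset)=0$ and $f(X)=\min\{R(X'):\emptyset\neq X'\subseteq X\}$ for $X\neq\emptyset$. Then $f$ is monotone. By symmetry, $f(X)$ and $f(V-X)$ are at most $R(X)$, and by semi-monotonicity one of them equals $R(X)$. Conversely, if $Y\in\{X,V-X\}$ attains the maximum, then $R(X')\geqslant f(X')\geqslant f(Y)=R(X)$ for all $\emptyset\neq X'\subseteq Y$. The last statement follows from $\delta_D(X)=\varrho_D(V-X)$. □

For $r:\mathscr W\to\mathbb Z_+$ and $X\neq\emptyset$, let $f_r(X)=\max\{r(W):W\in\mathscr W,\ W\cap X=\emptyset\}$, an empty maximum being $0$. With $f_r(\emptyset)=0$, this function is monotone.

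**Claim 3.** *Let $r,r':\mathscr W\to\mathbb Z_+$.*

(3.1) *An orientation satisfies (2) if and only if it covers $(f_r,f_{r'})$.*

(3.2) *If $r'\leqslant r$ and the areas can be ordered so that both $r'$ and $r-r'$ are non-increasing, then $(f_r,f_{r'})$ is compatible.*

**Proof.** (3.1) is Menger's theorem. (3.2) The first area disjoint from $X$, if there is one, attains the maximum for each of $r$, $r'$ and $r-r'$. Hence $f_r-f_{r'}=f_{r-r'}$. □

**Proof of Theorem 1.** The problem is clearly in NP. Let $(H,k)$ be an instance of Vertex Cover, with $L=V(H)$ and $k\leqslant|L|$. Let $G$ consist of a new vertex $z$ joined to each vertex of $L$ by two parallel edges. Each edge of $H$ is an area with $r=1$ and $r'=0$, and $L$ is an area with $r=0$ and $r'=2|L|-k$.

In an orientation satisfying (2), at most $k$ arcs enter $z$, and their tails meet every edge of $H$. Conversely, given a vertex cover of size at most $k$, direct one edge from each of its vertices to $z$, and direct all other edges away from $z$. Then (2) holds. □

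The same construction shows that minimizing the in-degree of one vertex is NP-hard even when $r'=0$. Thus the minimum cost version is hard for compatible pairs, in contrast with the supermodular case.

## 3. Preliminaries

We omit the subscripts $G$ and $D$ when they are clear. We write $x(X)=\sum_{v\in X}x(v)$, and $\chi_X$ for the characteristic vector of $X$.

A *fractional orientation* replaces each edge by two opposite arcs whose weights are non-negative rationals with sum $1$. Then $\varrho$ and $\delta$ denote total weights, and both are submodular. Counting the contribution of each edge gives

$$e_G(\mathscr P)=\sum_{X\in\mathscr P}\varrho(X)+\delta(\cup\mathscr P)\qquad\text{for every subpartition }\mathscr P.\tag{5}$$

We need three known theorems. The first is Hakimi's theorem for the in-degrees $(d(v)+x(v))/2$. Its fractional form follows by multiplying the edges.

**Theorem 4** ([7]). *Let $x:V\to\mathbb Q$ satisfy $|x(X)|\leqslant d(X)$ for all $X\subseteq V$. Then $G$ has a fractional orientation with $2\varrho(X)=d(X)+x(X)$ and $2\delta(X)=d(X)-x(X)$ for all $X$. If each $x(v)$ is an integer of the same parity as $d(v)$, then $G$ has such an orientation.*

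A non-empty set $X$ is *in-solid* if $\varrho(X')>\varrho(X)$ for all $\emptyset\neq X'\subsetneq X$. By scaling, the next theorem also applies to fractional orientations.

**Theorem 5** ([1]). *For every digraph on $V$ there is a tree on $V$ in which every in-solid set induces a subtree.*

Let $T$ be the set of vertices of odd degree in $G$. A *pairing* of $G$ is a perfect matching $M$ on $T$ made of new edges. Note that $d_M(X)$, $|X\cap T|$ and $d_G(X)$ have the same parity.

**Theorem 6** ([13]). *Every graph $G$ has a pairing $M$ such that $d_M(X)\leqslant d_G(X)-2\lfloor\lambda_G(u,v)/2\rfloor$ whenever $u\in X$ and $v\notin X$.*

For the rest of the section we fix a fractional orientation. The first lemma is a standard property of subtrees.

**Lemma 7.** *Let $\mathscr X$ be a family of in-solid sets with positive weights $y_X$ such that $\sum y_X\chi_X=c\chi_A$, where $c>0$. Then some members of $\mathscr X$ partition $A$.*

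**Proof.** Root the tree of Theorem 5, and call the vertex of a subtree nearest to the root its *top*. Scan $A$ by non-decreasing depth. Whenever the current vertex $v$ is not yet covered, choose a member of $\mathscr X$ with top $v$.

Such a member exists. If $v$ has no parent in $A$, any member containing $v$ will do. Otherwise its parent $u$ lies in a chosen member, which avoids $v$. Since $u$ and $v$ receive the same total weight, some member contains $v$ and avoids $u$.

An earlier chosen member containing a descendant of $v$ would contain $v$. Hence the chosen sets are disjoint. □

For $Y_1,\dots,Y_k\subseteq V$, let $Y_i^\star=Y_i-\bigcup_{j\neq i}Y_j$.

**Lemma 8.** *If $Z=\bigcup_1^kY_i$, then $\varrho(Z)-\delta(Z)\geqslant\sum_1^k\bigl(\varrho(Y_i^\star)-\delta(Y_i)\bigr)$.*

**Proof.** We check $\varrho(Z)+\sum\delta(Y_i)\geqslant\delta(Z)+\sum\varrho(Y_i^\star)$ arc by arc. The sets $V-Z,Y_1^\star,\dots,Y_k^\star$ are disjoint, so an arc is counted at most once on the right. If it leaves $Z$, then it leaves some $Y_i$. If it enters $Y_i^\star$, then either it enters $Z$, or its tail lies in some $Y_j$ with $j\neq i$ and it leaves $Y_j$. □

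## 4. Tight families

In this section $\varphi$ and $\gamma$ are rational valued functions on the non-empty subsets of $V$. We suppose that $\gamma$ and $\eta:=\varphi-\gamma$ vanish on $V$ and are *strictly* decreasing with respect to inclusion. The same then holds for $\varphi$, and all three functions are positive on proper subsets.

We fix a fractional orientation with $\varrho\geqslant\varphi$ and $\delta\geqslant\gamma$. A non-empty set $X$ is *in-tight* if $\varrho(X)=\varphi(X)$, and *out-tight* if $\delta(X)=\gamma(X)$.

**Claim 9.** *The tight sets have the following properties.*

(9.1) *Every in-tight set is in-solid.*

(9.2) *If an in-tight set meets an out-tight set, then one of them contains the other.*

(9.3) *Let $\mathscr X$ and $\mathscr Y$ be non-empty families of in-tight and out-tight sets, respectively. If $\cap\mathscr X=\cup\mathscr Y$, then this set belongs to both families.*

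**Proof.** (9.1) If $\emptyset\neq X'\subsetneq X$, then $\varrho(X')\geqslant\varphi(X')>\varphi(X)=\varrho(X)$.

(9.2) Suppose that $X$ is in-tight, $Y$ is out-tight, and none of $X\cap Y$, $X-Y$, $Y-X$ is empty. Submodularity of $\varrho$, applied to $X$ and $V-Y$, gives the contradiction
$$\varphi(X)+\gamma(Y)=\varrho(X)+\delta(Y)\geqslant\varrho(X-Y)+\delta(Y-X)>\varphi(X)+\gamma(Y).$$

(9.3) Let $Z=\cap\mathscr X=\cup\mathscr Y$. We may suppose that both families are minimal with this intersection and this union. Write $\mathscr Y=\{Y_1,\dots,Y_k\}$. Each $Y_i^\star$ is non-empty, so $\varrho(Y_i^\star)\geqslant\varphi(Y_i)$. By Lemma 8,

$$\varrho(Z)-\delta(Z)\geqslant\sum_1^k\eta(Y_i)\geqslant\eta(Z),\tag{6}$$

and the last inequality is strict if $k\geqslant2$.

Write $\mathscr X=\{X_1,\dots,X_m\}$ and suppose that $m\geqslant2$. Let $U_i=V-X_i$, with indices modulo $m$. By minimality, $U_i^\star=\bigcap_{j\neq i}X_j-X_i$ is a non-empty subset of $X_{i+1}$. Hence $\varrho(U_i^\star)\geqslant\varrho(X_{i+1})=\delta(U_{i+1})$. The union of the $U_i$ is $V-Z$, so Lemma 8 gives $\delta(Z)-\varrho(Z)\geqslant0$. But $Z\neq V$, so $\eta(Z)>0$, contradicting (6).

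Thus $\mathscr X=\{Z\}$. Then $\varrho(Z)-\delta(Z)\leqslant\varphi(Z)-\gamma(Z)=\eta(Z)$, and (6) forces $k=1$. □

The next lemma will turn a dual solution of a linear program into a subpartition.

**Lemma 10.** *Let $\mathscr X$ and $\mathscr Y$ be non-empty families of in-tight and out-tight sets, respectively, with no common member. Suppose that there are positive weights such that*
$$\sum_{X\in\mathscr X}y_X\chi_X=\sum_{Y\in\mathscr Y}y'_Y\chi_Y.$$
*Then some member of $\mathscr Y$ is partitioned by members of $\mathscr X$.*

**Proof.** Let $w$ denote the two equal sums. For $Y\in\mathscr Y$, let $\mathscr X(Y)$ consist of the members of $\mathscr X$ containing $Y$. Choose $Y$ with $|\mathscr X(Y)|$ maximum, and let $c$ be the total weight of $\mathscr X(Y)$.

We first show that $w>c$ on $Y$. This is clear if $\mathscr X(Y)=\emptyset$. Otherwise let $Z=\cap\mathscr X(Y)\supseteq Y$. By (9.3), some $z\in Z$ lies in no member of $\mathscr Y$ that is contained in $Z$. In particular $z\notin Y$. If $z\in Y'\in\mathscr Y$, then $Y'\not\subseteq X$ for some $X\in\mathscr X(Y)$, and (9.2) gives $Y'\supseteq X\supseteq Y$. Therefore $w(v)\geqslant w(z)+y'_Y>c$ for all $v\in Y$.

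Let $\mathscr X'$ consist of the members of $\mathscr X-\mathscr X(Y)$ that meet $Y$. By (9.2) they are contained in $Y$, and their weighted sum equals $w-c$ on $Y$. No $X\in\mathscr X'$ contains a member $Y'$ of $\mathscr Y$, since $\mathscr X(Y')$ would then include $\mathscr X(Y)\cup\{X\}$. So, by (9.2), each member of $\mathscr Y$ contains $X$ or avoids it, and $w$ is constant on $X$.

Now split $Y$ into classes according to the value of $w$. On each class, the members of $\mathscr X'$ contained in it have a constant positive weighted sum. By (9.1) and Lemma 7, each class is partitioned by members of $\mathscr X'$, and hence so is $Y$. □

## 5. Orientation

We can now solve the orientation problem for compatible pairs.

**Theorem 11.** *Let $G=(V,E)$ be a graph, and let $g$ and $f-g$ be monotone functions on $V$. Then $G$ has an orientation covering $(f,g)$ if and only if (3) holds.*

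**Proof.** By (5), condition (3) is necessary even for a fractional orientation. Sufficiency follows from the next two lemmas. □

**Lemma 12.** *If $(f,g)$ is compatible and (3) holds, then a fractional orientation of $G$ covers $(f,g)$.*

**Proof.** For a connected component $K$, condition (3) applied to $\{K\}$ gives $f(K)=g(K)=0$. So the restrictions of $f$ and $g$ to the subsets of $K$ satisfy the hypotheses in $G[K]$. If each of these restrictions is covered, then so is $(f,g)$, by monotonicity. We may therefore assume that $G$ is connected and $n=|V|\geqslant2$.

For a rational $\varepsilon>0$ and $X\neq\emptyset$, let
$$f_\varepsilon(X)=f(X)+2\varepsilon|V-X|,\qquad g_\varepsilon(X)=g(X)+\varepsilon|V-X|.$$
Consider the linear program, in the variables $x\in\mathbb R^V$ and $t\in\mathbb R$, that maximizes $t$ subject to

$$d(X)+x(X)\geqslant2tf_\varepsilon(X),\qquad d(X)-x(X)\geqslant2tg_\varepsilon(X)\qquad(\emptyset\neq X\subseteq V).\tag{7}$$

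Adding the two constraints of a proper subset shows that $t$ is bounded above. Since $G$ is connected, $x=0$ is feasible for small $t>0$. So there is a rational optimum $(x,t)$ with $t>0$. Take the fractional orientation given by Theorem 4. Section 4 applies to it, with $\varphi=tf_\varepsilon$ and $\gamma=tg_\varepsilon$.

By duality and complementary slackness, there are non-negative weights $y$ on the in-tight sets and $y'$ on the out-tight sets such that
$$\sum y_X\chi_X=\sum y'_Y\chi_Y,\qquad\sum y_Xf_\varepsilon(X)+\sum y'_Yg_\varepsilon(Y)=\tfrac12.$$
Subtracting $\min\{y_V,y'_V\}$ from $y_V$ and $y'_V$ preserves these equations. So we may suppose that $V$ is not in both supports. By the equations, both supports are non-empty.

If the supports have a common member $X$, let $\mathscr P=\{X\}$. Otherwise let $\mathscr P$ be the partition provided by Lemma 10. In both cases $\mathscr P$ consists of proper in-tight subsets of $V$, and $\cup\mathscr P$ is out-tight. As $G$ is connected, $e_G(\mathscr P)\geqslant1$. By (5) and (3),
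$$e_G(\mathscr P)=t\Bigl(\sum_{X\in\mathscr P}f_\varepsilon(X)+g_\varepsilon(\cup\mathscr P)\Bigr)\leqslant t\bigl(e_G(\mathscr P)+3\varepsilon n^2\bigr).$$
Hence $t\geqslant1/(1+3\varepsilon n^2)$.

Let $\varepsilon$ tend to $0$. Since $|x(v)|\leqslant d(v)$, the vectors $x$ have a limit point. By (7) it satisfies $d(X)+x(X)\geqslant2f(X)$ and $d(X)-x(X)\geqslant2g(X)$ for all $X$. This system has integer coefficients, so it has a rational solution, and Theorem 4 completes the proof. □

**Lemma 13.** *If a fractional orientation of $G$ covers a compatible pair $(f,g)$, then so does an orientation of $G$.*

**Proof.** Suppose that $\varrho(v)$ is not an integer for some vertex $v$. Raise $f(\{v\})$ to $\lceil\varrho(v)\rceil$. The pair remains compatible. By (5), the right-hand side of (3) is now smaller than $e_G(\mathscr P)+1$. It is an integer, so (3) holds, and by Lemma 12 a fractional orientation covers the new pair.

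Each such step increases $\sum_vf(\{v\})$, and this sum never exceeds $|E|$. So after at most $|E|$ steps all in-degrees are integers. Then apply Theorem 4 with $x(v)=2\varrho(v)-d(v)$. □

This answers the question of the introduction.

**Corollary 14.** *Let $R$ be symmetric semi-monotone. A graph has an orientation covering $R$ if and only if it covers $2R$.*

**Proof.** *Necessity*: $d(X)=\varrho(X)+\varrho(V-X)\geqslant2R(X)$.

*Sufficiency*: Take $f$ as in Claim 2. Then $d\geqslant2f$. Since $2e_G(\mathscr P)=\sum_{X\in\mathscr P}d(X)+d(\cup\mathscr P)$, the compatible pair $(f,f)$ satisfies (3). □

Consequently, adding the fewest edges to $G$ so that it can be oriented to cover $R$ is the augmentation problem for $2R$. As $2R$ never takes the value $1$, the minimax theorem of [6,10] solves it for every symmetric semi-monotone $R$.

**Corollary 15.** *Suppose that we are given $G$, $\mathscr W$, $r$ and $r'$ with $(f_r,f_{r'})$ compatible, and integer lower bounds on the in-degrees of the vertices. In polynomial time one can find an orientation satisfying (2) and these bounds, or decide that none exists.*

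**Proof.** We may assume $|V|\geqslant2$. The bounds only raise $f_r$ on singletons, so compatibility is preserved. The fractional orientations meeting all requirements are described by a linear program of polynomial size, with two flows for each pair $(W,v)$. If it is infeasible, there is no solution. Otherwise the proof of Lemma 13 solves at most $|E|$ further programs of this kind. One flow computation then gives an orientation with the final in-degrees. □

For well-balanced orientations, lower bounds on the in-degrees make the problem NP-complete [8].

In Theorem 11, compatibility cannot be replaced by the assumption that $f\geqslant g$ are monotone. Take a triangle $uvz$ and triple the edge $uv$. Let $f=2$ on $\{u\}$, $\{v\}$ and $\{u,v\}$, let $g=2$ on $\{u\}$ and $\{v\}$, and let all other values be $0$. Then (3) holds. However, (1) forces $\varrho=\delta=2$ at $u$ and at $v$, and hence $\varrho(\{u,v\})=1$.

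## 6. Feasible pairings

We now prepare an orientation that does not depend on $R$. A *demand* of $G$ is a function $p:2^V\to2\mathbb Z_+$ such that $p\leqslant d_G$ and

$$p(X)\leqslant p(Z)\qquad\text{whenever }Z\subseteq X\text{ and }Z\cap T\neq\emptyset.\tag{8}$$

For example, every even valued monotone function covered by $G$ is a demand. A pairing $M$ is *feasible* for $p$ if $d_M\leqslant d_G-p$.

One demand will be enough to handle all the others. Let
$$\mu(X)=\min\{d(Z):Z\subseteq V,\ \emptyset\neq Z\cap T\subseteq X\}$$
if $X$ meets $T$, and $\mu(X)=0$ otherwise. Note that $Z$ may contain vertices of even degree outside $X$. Let $p_G(X)=2\lfloor\mu(X)/2\rfloor$. Then $p_G$ is a demand, it depends only on $X\cap T$, and it vanishes when $X\cap T$ is $\emptyset$ or $T$.

**Lemma 16.** *A pairing that is feasible for $p_G$ is feasible for every demand of $G$.*

**Proof.** Let $M$ be such a pairing, $p$ a demand and $X\subseteq V$. If $X\cap T=\emptyset$, then $d_M(X)=0\leqslant d(X)-p(X)$.

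Otherwise let $Z$ attain $\mu(X)$. Since $(X\cup Z)\cap T=X\cap T$, we have $d_M(X\cup Z)=d_M(X)$ and $p_G(X\cup Z)=p_G(X)\geqslant d(Z)-1$. Since $X\cap Z$ meets $T$, we have $d(X\cap Z)\geqslant p(X\cap Z)\geqslant p(X)$. By submodularity of $d$,
$$d_M(X)\leqslant d(X\cup Z)-d(Z)+1\leqslant d(X)-d(X\cap Z)+1\leqslant d(X)-p(X)+1.$$
As $d_M(X)$ and $d(X)-p(X)$ have the same parity, the lemma follows. □

Let $R_G(X)=\max\{p_G(X),p_G(V-X)\}$ and $b=d-R_G$. The function $b$ is symmetric and non-negative, and $b(X)$ has the parity of $d(X)$. A pairing $M$ is feasible for $p_G$ if and only if $d_M\leqslant b$.

On the ground set $T$ the function $p_G$ is monotone, so $R_G$ is symmetric semi-monotone there, by Claim 2. By [6, Lemma 4] it is *skew-supermodular*, that is
$$R_G(X)+R_G(Y)\leqslant\max\{R_G(X\cap Y)+R_G(X\cup Y),\ R_G(X-Y)+R_G(Y-X)\}.$$
This extends to all $X,Y\subseteq V$, because $R_G(X)$ depends only on $X\cap T$. Let $\bar d(X,Y)$ be the number of edges between $X\cap Y$ and $V-(X\cup Y)$. By the standard identities for $d$, any two sets satisfy at least one of

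$$b(X)+b(Y)\geqslant b(X\cap Y)+b(X\cup Y),\tag{9}$$

$$b(X)+b(Y)\geqslant b(X-Y)+b(Y-X)+2\bar d(X,Y).\tag{10}$$

**Theorem 17.** *Every graph has a pairing that is feasible for all its demands.*

**Proof.** We use induction on $|V|+|E|$. By Lemma 16 it suffices to find a pairing feasible for $p_G$. If $T=\emptyset$, the empty pairing works. An isolated vertex affects neither $d$ nor $p_G$, so it can be deleted. We may thus assume that $T\neq\emptyset$ and that no vertex is isolated. Then $b(v)\geqslant1$ for every vertex $v$: the value is odd if $v\in T$, and equals $d(v)$ otherwise.

*Step 1*: Suppose that $b(X)=0$ for some $\emptyset\neq X\subsetneq V$. Then $d(X)$ is even, and $X$ and $V-X$ each have at least two elements. In $G/(V-X)$ and in $G/X$ the new vertex has even degree, and $p_G$, evaluated on preimages, is a demand. By induction and symmetry, there are perfect matchings $M_1$ on $T\cap X$ and $M_2$ on $T-X$ such that $d_{M_1}\leqslant b$ on the subsets of $X$ and $d_{M_2}\leqslant b$ on the subsets of $V-X$.

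Let $M=M_1\cup M_2$. For $Y\subseteq V$ we have
$$d_{M_1}(Y)=d_{M_1}(X\cap Y)=d_{M_1}(X-Y),$$
$$d_{M_2}(Y)=d_{M_2}(V-(X\cup Y))=d_{M_2}(Y-X).$$
So $d_M(Y)$ is at most $b(X\cap Y)+b(X\cup Y)$ and at most $b(X-Y)+b(Y-X)$. By (9) or (10), $d_M(Y)\leqslant b(X)+b(Y)=b(Y)$, and we are done. From now on,

$$b(X)\geqslant1\qquad\text{for all }\emptyset\neq X\subsetneq V.\tag{11}$$

*Step 2*: Suppose that an edge $uv$ has both ends in $T$. The vertices of odd degree in $G-uv$ form the set $T-\{u,v\}$. Hence, by (11), $p_G$ is a demand of $G-uv$. Take a pairing of $G-uv$ feasible for it, and add the pair $uv$. The result is feasible for $p_G$ in $G$.

*Step 3*: Otherwise there is an edge $su$ with $s\notin T$. Call $X$ *dangerous* if $u\in X\subseteq V-s$ and $b(X)=1$.

The union of two dangerous sets $X$ and $Y$ is dangerous. To see this, we may suppose that neither contains the other. The edge $su$ gives $\bar d(X,Y)\geqslant1$, so (10) would contradict (11). Thus (9) holds, and (11) yields $b(X\cup Y)=1$.

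We claim that there is another edge $sv$ such that $v$ lies in no dangerous set. If there is no dangerous set, this holds because $d(s)\geqslant2$. Otherwise let $X$ be the largest one. If $X$ contained all neighbours of $s$, then $R_G(X+s)=R_G(X)$ would give $b(X+s)=1-d(s)<0$. This proves the claim.

Let $G'$ be obtained by splitting off $su$ and $sv$, that is, by replacing them with an edge $uv$. The set $T$ does not change. A cut loses two edges if it separates $\{u,v\}$ from $s$, and keeps its size otherwise. In the first case its side containing $u$ is not dangerous, so $b\geqslant2$ there. Hence $p_G$ is a demand of $G'$. By induction some pairing is feasible for it in $G'$, and therefore in $G$. □

The analogue of Theorem 17 for even valued symmetric skew-supermodular functions is false. Let $G$ be the star whose six leaves are the edges of $K_4$. For a set $X$ of leaves, let $R(X)=R(V-X)=2(|X|-\operatorname{rk}X)$, where $\operatorname{rk}$ is the rank in the graphic matroid. This function is supermodular on sets of leaves and symmetric, hence skew-supermodular. It is covered by $G$, because $K_4$ is the union of two trees. A pairing with $d_M\leqslant d_G-R$ would have a pair inside each of the four triangles of $K_4$. But there are only three pairs, and each lies in at most one triangle.

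## 7. Simultaneous orientation

Theorems 6 and 17 cannot always be satisfied by the same pairing. Let $G$ be the path $a,u,v,c$ with the edge $uv$ doubled. The demand equal to $2$ on the non-empty subsets of $\{u,v\}$, and to $0$ elsewhere, forces the pair $uv$. Theorem 6 forbids this pair, as $d(\{a,u\})=\lambda(u,v)=2$.

The same graph shows that a well-balanced orientation need not satisfy (4). Direct the parallel edges oppositely and the other two edges towards $\{u,v\}$, and take $W=\{a,c\}$. Nevertheless, one orientation can always respect both pairings.

**Theorem 18.** *Let $G=(V,E)$ be a graph and $T$ its set of vertices of odd degree. Then $G$ has an orientation $D$ with all of the following properties.*

(18.1) *$D$ is well-balanced, and $|\varrho_D(v)-\delta_D(v)|\leqslant1$ for every vertex $v$.*

(18.2) *$D$ covers every symmetric semi-monotone function $R$ such that $G$ covers $2R$.*

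(18.3) *For all $\emptyset\neq W\subsetneq V$ and $v\notin W$, both $\lambda_D(W,v)$ and $\lambda_D(v,W)$ are at least*
$$\Bigl\lfloor\tfrac12\min\{\lambda_G(W,u):u\in(T+v)-W\}\Bigr\rfloor.$$

*In particular, $D$ satisfies (4).*

**Proof.** Let $M$ and $M'$ be the pairings given by Theorems 17 and 6. A union of two matchings is bipartite. So there is $x:T\to\{-1,1\}$ taking opposite values on each pair of $M\cup M'$. Let $x=0$ outside $T$. Then
$$|x(X)|\leqslant\min\{d_M(X),d_{M'}(X)\}\leqslant d_G(X)\qquad\text{for all }X\subseteq V.$$
By Theorem 4, there is an orientation $D$ with $\varrho_D(v)-\delta_D(v)=x(v)$ for all $v$, and

$$2\min\{\varrho_D(X),\delta_D(X)\}\geqslant d_G(X)-\min\{d_M(X),d_{M'}(X)\}.\tag{12}$$

(18.1) follows from (12), the choice of $M'$ and Menger's theorem. By (12) and the choice of $M$, we also have $\varrho_D\geqslant p/2$ and $\delta_D\geqslant p/2$ for every demand $p$.

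For (18.2), apply this to $p=2f$, where $f$ is given by Claim 2.

For (18.3), let $k$ be the stated bound. Let $p(X)=2k$ if $X$ avoids $W$ and meets $T+v$, and $p(X)=0$ otherwise. Then $p\leqslant d_G$ by the definition of $k$, and (8) holds, so $p$ is a demand. Hence every set containing $v$ and avoiding $W$ is entered by at least $k$ arcs and left by at least $k$ arcs. Menger's theorem gives (18.3).

Finally, $\lambda(G/W)=\min_{u\notin W}\lambda_G(W,u)$, so (18.3) yields $\lambda(D/W)\geqslant\lfloor\lambda(G/W)/2\rfloor$. The reverse inequality holds in every orientation. □

In (18.3) the minimum cannot be replaced by $\lambda_G(W,v)$. In any orientation of the star with centre $v$ and three leaves, two edges both enter $v$ or both leave $v$. If $W$ consists of the corresponding leaves, then $\lambda_G(W,v)=2$, while one of $\lambda_D(W,v)$ and $\lambda_D(v,W)$ is $0$.
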